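# An Optimal Index for Fractional Moment Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional moment bandit algorithms compare two arms through $E(R_i-R_j)_+^\beta$. For $\beta\neq1$ this comparison is intransitive, and we ask how closely a ranking of the arms can follow it. We show that ranking by a single M-estimator per arm never contradicts the comparison by more than a factor $3^{|1-\beta|}$. This factor is the best possible among all rankings that place a randomization of two arms between them. An arm meeting the guarantee up to $\epsilon$ can be found with $O(n)$ sample complexity. We also show that the strongest cycle of three arms has ratio exactly $\varphi^{|1-\beta|}$, where $\varphi$ is the golden ratio. This extends the classical bound for nontransitive dice to every exponent.

## 1 INTRODUCTION

In an $n$-arm bandit problem, a pull of arm $i$ returns an independent sample of a bounded reward $R_i$. Most algorithms summarize each arm by one number and compare these numbers. [Narayanan & Ravindran, 2012] instead compare arms in pairs, using empirical versions of

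$$A_{ij}=E(R_i-R_j)_+^\beta ,\qquad \beta>0 .$$

For $\beta=1$, $A_{ij}-A_{ji}$ is the difference of the means. As $\beta\to0$, $A_{ij}$ tends to $P(R_i>R_j)$. It is natural to ask whether, for a general $\beta$, there is still an approximate order behind these preferences, and how much is lost by using it.

The limiting case is the paradox of [Steinhaus & Trybuła, 1959]. Three independent variables can beat each other cyclically with odds $\varphi=(1+\sqrt5)/2$ and no more [Trybuła, 1961], and for long cycles the best odds tend to 3 [Usiskin, 1964]. For $n$ variables they are

$$r_n=4\cos^2\frac{\pi}{n+2}-1,$$

see [Komisarski, 2021] and the account in [Vuksanovic & Hildebrand, 2020]. These results use only the order of the outcomes. Comparisons that also weigh the margin appear in regret theory [Loomes & Sugden, 1982] and in skew-symmetric bilinear utility [Fishburn, 1982]. [Bikhchandani & Segal, 2014] study when regret over independent lotteries is transitive. [Cox & Kemperman, 1983] and [Ruzankin, 2014] give sharp bounds on absolute moments of a sum of two centered variables. We know of no earlier bound of the Steinhaus–Trybuła kind for an exponent other than 0 and 1.

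We borrow three ideas. The argument through medians for the classical odds 3 is the model for our product inequality. Reduction to two-point laws is standard for moment inequalities, as in [Ruzankin, 2014]. The sampling scheme is Median Elimination [Even-Dar et al., 2006].

Section 2 describes the index and states the results. Sections 3 and 4 analyze its optimality and sample complexity. Section 5 treats cycles, and Section 6 lists what remains open.

## 2 PROPOSED INDEX & MOTIVATION

Fix $\beta>0$ with $\beta\ne1$, and put $\gamma=|1-\beta|$. All rewards are bounded, and rewards being compared are independent. A number $c$ also denotes a deterministic arm. Write $x_\pm=\max(\pm x,0)$ and

$$A(X,Y)=E(X-Y)_+^\beta .$$

The rule of [Narayanan & Ravindran, 2012] scores arm $i$ by $A_i=\prod_{j\neq i}A_{ij}$. This score can contradict the pairwise preferences by any factor, even when the laws are known. Take $R_1=R_2=1$, and let $R_3$ be 2 with a small probability $q$ and 0 otherwise. Then $A_1=A_2=0<A_3$, although $A_{13}/A_{31}=(1-q)/q$.

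Call a ranking (a total preorder $\preceq$ on laws) *$\lambda$-faithful* if

$$Y\preceq X\implies A(Y,X)\le\lambda A(X,Y).$$

Since a policy may randomize among arms, we also ask that every mixture of two laws be ranked weakly between them. This is a weak form of the *betweenness* axiom of [Dekel, 1986]. Means, quantiles and expected utilities all satisfy it.

The function $m_X(c)=A(X,c)-A(c,X)$ is continuous and strictly decreasing. The proposed index $T(X)$ is its root, that is, the minimizer of $E|X-c|^{1+\beta}$. This is a classical M-estimator of location [Huber, 1964]. It satisfies betweenness because $m_X(c)$ is linear in the law of $X$.

**Result 1.** *Ranking by $T$ is $3^\gamma$-faithful. No ranking satisfying betweenness is $\lambda$-faithful with $\lambda<3^\gamma$, even on the finitely supported laws in $[0,1]$.*

**Result 2.** *For rewards in $[0,1]$ and $\epsilon,\delta\in(0,1)$, Algorithm 1 uses $O(9^\gamma n\epsilon^{-2}\ln(2/\delta))$ pulls. With probability at least $1-\delta$ it returns an arm $i$ with $A_{ji}\le3^\gamma A_{ij}+\epsilon$ for all $j$.*

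**Algorithm 1** Elimination on the Index

---
INITIALIZATION: $S=\{1,\dots,n\}$, $l=1$, $\eta_1=0$

DEFINE: $\epsilon_l=3^{-\gamma}(\epsilon/8)(3/4)^{l-1}$, $\delta_l=\delta/2^l$, $\eta_{l+1}=\eta_l+2\epsilon_l$

LOOP while $|S|>1$:

1. Pull each arm of $S$ afresh $\lceil2\epsilon_l^{-2}\ln(3/\delta_l)\rceil$ times, and form the empirical version $\hat m_i$ of $m_{R_i}$.
2. Solve $\hat m_i(\hat T_i)=-\eta_l-\epsilon_l$.
3. Keep the $\lceil|S|/2\rceil$ arms with the largest $\hat T_i$, and increase $l$ by one.

RETURN the remaining arm.

---

Without betweenness, the only obstacle to a faithful ranking is a cycle. For $\lambda\geq1$, write $X\to Y$ if $A(Y,X)>\lambda A(X,Y)$. Equivalently, $EK(Y-X)>0$ for the increasing function

$$K(x)=x_+^\beta-\lambda x_-^\beta .$$

Let $\kappa_n$ be the supremum of the $\lambda$ for which $\to$ has a cycle of at most $n$ arms, and let $\kappa=\sup_n\kappa_n$. Thus $\kappa_n$ is the least factor with which every set of $n$ arms can be faithfully ordered.

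**Result 3.** *We have $\kappa_3=\varphi^\gamma$ and $(1+\sqrt2)^\gamma\le\kappa<3^\gamma$. A cycle of $n$ arms containing a deterministic arm has $\lambda<r_n^\gamma$, and this is sharp for $n=3$ and $n=4$.*

## 3 OPTIMALITY

### 3.1 POWER MEAN BOUNDS

Let $p_k>0$, $d_k\ge0$ and $d=\sum d_k$. For $\beta<1$, subadditivity and Hölder's inequality give

$$(\min p_k)^{1-\beta}d^\beta\ \le\ \sum p_k^{1-\beta}d_k^\beta\ \le\ \Big(\sum p_k\Big)^{1-\beta}d^\beta. \tag{1}$$

For $\beta>1$ both inequalities are reversed. In either case the second is an equality exactly when the $d_k$ are proportional to the $p_k$.

### 3.2 A PRODUCT INEQUALITY

Define

$$\Pi(X,Y)=\frac{A(X,Y)^{1/\gamma}}{A(X,Y)^{1/\gamma}+A(Y,X)^{1/\gamma}} .$$

We show that $\Pi$ shares a basic property of $P(X>Y)$. Whenever the three terms are defined,

$$\Pi(X,Y)\ \ge\ \Pi(X,c)\,\Pi(c,Y). \tag{2}$$

Translate $c$ to 0. Put $u=EX_+^\beta$, $v=EX_-^\beta$, $U=\Pi(X,0)$ and $V=1-U$, and use primes for $Y$. By continuity under mixing with a small mass, we may assume $u,v,u',v'>0$.

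First let $X$ take the two values $1/s$ and $-1/t$, where $s,t>0$. Their probabilities are $us^\beta$ and $vt^\beta$. Let $Y$ take the values $1/s'$ and $-1/t'$, and set

$$x=s'-s,\qquad y=t-t',\qquad g=s+t',\qquad h=s'+t .$$

The denominators cancel, leaving

$$\begin{aligned}
A(X,Y)&=uu'x_+^\beta+vv'y_+^\beta+uv'g^\beta,\\
A(Y,X)&=uu'x_-^\beta+vv'y_-^\beta+vu'h^\beta .
\end{aligned}\tag{3}$$

With $z=\min(s,s')+\min(t,t')$, we have

$$g=z+x_-+y_-,\qquad h=z+x_++y_+ . \tag{4}$$

Only the ratio of the two lines of (3) matters, so we may replace $(u,v,u',v')$ by $(U^\gamma,V^\gamma,U'^\gamma,V'^\gamma)$. Inequality (2) says that $A(Y,X)\le\Lambda^\gamma A(X,Y)$, where

$$\Lambda=\frac{1-UV'}{UV'}\ \ge\ \max\Big(\frac VU,\frac{U'}{V'}\Big). \tag{5}$$

#### 3.2.1 Case $\beta<1$

Use $h^\beta\le z^\beta+x_+^\beta+y_+^\beta$. Then apply (1) to $x_-,y_-,z$ with weights $UU',VV',VU'$. This gives

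$$A(Y,X)\le(1-UV')^\gamma g^\beta+(VU')^\gamma(x_+^\beta+y_+^\beta).$$

By (5), each term is at most $\Lambda^\gamma$ times the corresponding term of $A(X,Y)$.

#### 3.2.2 Case $\beta>1$

Apply (1) to $x_+,y_+,z$ with weights $1/(UU')$, $1/(VV')$, $1/(UV')$, whose sum is $\Lambda/(VU')$. This gives

$$(VU')^\gamma h^\beta\le\Lambda^\gamma\big[(UU')^\gamma x_+^\beta+(VV')^\gamma y_+^\beta+(UV')^\gamma z^\beta\big].$$

By (5), the other two terms of $A(Y,X)$ sum to at most $\Lambda^\gamma(UV')^\gamma(x_-^\beta+y_-^\beta)$. Adding, and using $z^\beta+x_-^\beta+y_-^\beta\le g^\beta$, proves the claim.

#### 3.2.3 General rewards

Draw $1/s$ and $-1/t$ from the law of $X$ reweighted by $X_+^\beta/u$ and by $X_-^\beta/v$ respectively. Do the same for $Y$, with all draws independent. The expectations of the right sides of (3) are exactly the contributions of the event $\{X\ne0,Y\ne0\}$, so these contributions obey the bound. The event $\{X=0\}$ contributes $P(X=0)u'$ to $A(Y,X)$ and $P(X=0)v'$ to $A(X,Y)$, and $u'\le\Lambda^\gamma v'$ by (5). The event $\{Y=0\}$ is handled by $v\le\Lambda^\gamma u$. Hence (2) holds.

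### 3.3 FAITHFULNESS OF THE INDEX

Let $T(Y)\le c\le T(X)$. If $X$ or $Y$ is the constant $c$, then $A(Y,X)\le A(X,Y)$ by the definition of $T$. Otherwise both factors on the right of (2) are at least $1/2$, so $\Pi(X,Y)\ge1/4$. Thus

$$T(Y)\le T(X)\implies A(Y,X)\le3^\gamma A(X,Y). \tag{6}$$

### 3.4 LOWER BOUND FOR ALL RANKINGS WITH BETWEENNESS

Translate $[0,1]$ to $[-1/2,1/2]$, and let $\preceq$ be $\lambda$-faithful and satisfy betweenness. No continuity is assumed. The set $\mathcal H=\{X:0\preceq X\}$ and its complement $\mathcal L$ are both closed under mixing.

For $s,t>2$, consider the laws on $\{1/s,-1/t\}$. By faithfulness, they lie in $\mathcal H$ when $u/v>\lambda$ and in $\mathcal L$ when $u/v<1/\lambda$. So there is a threshold $R(s,t)\in[1/\lambda,\lambda]$ for $u/v$, with $\mathcal H$ above it and $\mathcal L$ below it.

**The threshold factorizes.** Suppose $R(s,t)R(s',t')<R(s,t')R(s',t)$. Choose positive numbers

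$$R_1>R(s,t),\quad R_2>R(s',t'),\quad R_3<R(s,t'),\quad R_4<R(s',t)$$

with $R_1R_2=R_3R_4$. Take the law whose atoms $1/s,1/s',-1/t,-1/t'$ contribute to $E|X|^\beta$ in the proportions $R_1R_3:R_1R_2:R_3:R_1$. Pairing $s$ with $t$ and $s'$ with $t'$ writes it as a mixture of two laws in $\mathcal H$. The other pairing writes it as a mixture of two laws in $\mathcal L$. This is impossible.

Exchanging $t$ and $t'$ excludes the opposite inequality. Hence

$$R(s,t)=\big(F(s)/G(t)\big)^{1-\beta},$$

where $F$ and $G$ are bounded away from 0 and $\infty$.

A law at its threshold is a limit of laws in $\mathcal H$, and also of laws in $\mathcal L$. So each line of (3) is at most $\lambda$ times the other when

$$(u,v,u',v')=\big(F(s)^{1-\beta},\,G(t)^{1-\beta},\,F(s')^{1-\beta},\,G(t')^{1-\beta}\big).$$

Let $J_F(s)$ be the closed interval spanned by the cluster values of $F$ at $s$, including $F(s)$ itself. Define $J_G$ likewise. The two inequalities are continuous in all their variables and affine in each of $u,v,u',v'$. They therefore remain true when each value of $F$ or $G$ is replaced by any point of the corresponding interval.

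**A sequence of tight pairs.** Start with $s_0=t_0=3$, $F_0=F(3)$ and $G_0=G(3)$. Given the $k$th terms, put

$$\ell(s)=G_k\frac{s-s_k}{s_k+t_k},\qquad s_{k+1}=\sup\{s>s_k:F(s)\ge\ell(s)\}.$$

The set is nonempty and bounded. At $s_{k+1}$, $F$ has one cluster value at least $\ell(s_{k+1})$ and one at most $\ell(s_{k+1})$. So $F_{k+1}:=\ell(s_{k+1})$ lies in $J_F(s_{k+1})$. In the same way we obtain $t_{k+1}>t_k$ with

$$G_{k+1}:=F_k\frac{t_{k+1}-t_k}{s_k+t_k}\in J_G(t_{k+1}).$$

Use (3) with $(s,t,s',t')=(s_k,t_{k+1},s_{k+1},t_k)$. Then $h=x+y+g$, and by construction

$$x:y:g=F_kF_{k+1}:G_kG_{k+1}:F_kG_k .$$

By the equality case of (1), the ratio of the two lines of (3) is $q_k^{1-\beta}$, where

$$q_k=\frac{F_kF_{k+1}+G_kG_{k+1}+F_kG_k}{F_{k+1}G_{k+1}}\ \ge\ 2\sqrt{w_k}+w_k,\qquad w_k=\frac{F_kG_k}{F_{k+1}G_{k+1}} .$$

Since $F_kG_k$ is bounded, $\limsup w_k\ge1$. Both the ratio and its reciprocal are at most $\lambda$, so $\lambda\ge3^\gamma$. Together with (6), this proves Result 1.

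## 4 SAMPLE COMPLEXITY

### 4.1 HOEFFDING BOUND

[Hoeffding, 1963] The average of $N$ independent variables in $[-1,1]$ exceeds its mean by $a>0$ or more with probability at most $e^{-Na^2/2}$. The same bound holds for the lower tail.

### 4.2 ANALYSIS OF THE ALGORITHM

We first need a stable form of (6). For $\eta>0$,

$$m_X(c)\ge-\eta\ \text{ and }\ m_Y(c)\le0\implies A(Y,X)\le3^\gamma\big(A(X,Y)+\eta\big). \tag{7}$$

To see this, let $X_M$ equal $c+M$ with probability $\eta/(M^\beta+\eta)$, and $X$ otherwise. Then $m_{X_M}(c)\ge0$, so (6) applies to $X_M$ and $Y$. Letting $M\to\infty$ gives (7).

Put $c^*=\max_iT(R_i)\in[0,1]$. Call arm $i$ *$l$-good* if $m_{R_i}(c^*)\ge-\eta_l$. A 1-good arm exists. Suppose round $l$ starts with an $l$-good arm $i$. Each $\hat m_j(c^*)$ is an average of variables in $[-1,1]$, so Hoeffding's bound gives two facts:

- $\hat T_i<c^*$ with probability at most $\delta_l/3$.
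- An arm $j$ that is not $(l+1)$-good has $\hat T_j\ge c^*$ with probability at most $\delta_l/3$.

By Markov's inequality, the second event occurs for at least $|S|/2$ arms with probability at most $2\delta_l/3$. Now either $i$ survives, or every survivor has $\hat T_j\ge\hat T_i$. So an $(l+1)$-good arm survives except with probability $\delta_l$.

Since $\sum\delta_l\le\delta$ and $\eta_l\le3^{-\gamma}\epsilon$, inequality (7) at $c^*$ gives the guarantee. Round $l$ has at most $4n/2^l$ arms, so the number of pulls is

$$O\Big(9^\gamma n\epsilon^{-2}\sum_l(8/9)^l\big(l+\ln(1/\delta)\big)\Big)=O\big(9^\gamma n\epsilon^{-2}\ln(2/\delta)\big).$$

This proves Result 2.

## 5 CYCLES

### 5.1 REDUCTION TO TWO VALUES

Let $X\to Y\to Z$, and put

$$f_1(c)=EK(c-X),\qquad f_2(c)=EK(Z-c).$$

The point $(Ef_1(Y),Ef_2(Y))$ has positive coordinates. It lies in the convex hull of the compact planar set $\{(f_1(c),f_2(c)):c\in\operatorname{supp}Y\}$. Move it in the direction $(1,1)$ to the boundary of the hull, where it is a mixture of at most two points of the set. So $Y$ can be replaced by a law with at most two values. In a cycle we can do this for each arm in turn.

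### 5.2 CYCLES WITH A DETERMINISTIC ARM

Suppose $c\to X_1\to\dots\to X_{n-1}\to c$ with $\lambda\ge r_n^\gamma$. Since $r_n$ increases with $n$, we may pass to a shorter cycle and assume that no $X_i$ is the constant $c$. Put $\theta=\pi/(n+2)$, $q=1/(4\cos^2\theta)$ and $U_i=\Pi(X_i,c)$. The cycle and (2) give

$$U_1>1-q,\qquad U_i(1-U_{i+1})<q,\qquad U_{n-1}<q .$$

This is the recursion of the classical problem. By induction, the first two conditions imply

$$U_i>\frac{\sin(i+2)\theta}{2\cos\theta\,\sin(i+1)\theta}.$$

At $i=n-1$ the right side equals $q$, a contradiction. Thus $\lambda<r_n^\gamma$.

### 5.3 THREE ARBITRARY ARMS

Suppose three arms form a cycle with $\lambda=\varphi^\gamma=r_3^\gamma$. By Sections 5.1 and 5.2, we may assume that each arm $X$ has exactly two values $b_X<a_X$.

Write the cycle as $X\to Y\to Z\to X$, starting anywhere. Clearly $a_Y>b_X$. Also $a_X>b_Y$, since otherwise $X\le b_Y\le Y$ and hence $b_Y\to Z\to b_Y$, which is impossible. So every upper value exceeds every lower value.

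We eliminate $Y$, writing $a,b$ for its values. Since $f_1$ increases and $f_2$ decreases, $f_1(a)>0$ and $f_2(b)>0$. By Section 5.2 no constant can replace $Y$, so $f_1(b)\le0$ and $f_2(a)\le0$. With $w=P(Y=a)$, we have

$$wf_1(a)>-(1-w)f_1(b),\qquad(1-w)f_2(b)>-wf_2(a).$$

Multiplying these gives $EH(X,Z)>0$, where

$$H(\xi,\zeta)=K(a-\xi)K(\zeta-b)-K(b-\xi)K(\zeta-a).$$

We will show that, for a suitable choice of the middle arm and some $C>0$,

$$H(\xi,\zeta)\le-C(a-b)^\beta K(\xi-\zeta) \tag{8}$$

for all values $\xi$ of $X$ and $\zeta$ of $Z$. Taking expectations then contradicts $Z\to X$.

If $\xi=\zeta$, then $H\le0$ and (8) holds. Otherwise put

$$P=|(a-\xi)(\zeta-b)|,\qquad Q=|(b-\xi)(\zeta-a)|,\qquad D=(a-b)|\zeta-\xi| .$$

These are related by the identity

$$(a-\xi)(\zeta-b)-(b-\xi)(\zeta-a)=(a-b)(\zeta-\xi).$$

The reflection $(\xi,\zeta,a,b)\mapsto(-\zeta,-\xi,-b,-a)$ preserves (8). Up to this reflection, Table 1 lists all positions.

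Table 1: The kernel $H$

| Row | Position | $H$ | $D$ |
|---|---|---|---|
| 1 | $b\le\xi<\zeta\le a$ | $P^\beta-\lambda^2Q^\beta$ | $P-Q$ |
| 2 | $\xi<b\le\zeta\le a$ | $P^\beta+\lambda Q^\beta$ | $P+Q$ |
| 3 | $\xi<b<a<\zeta$ | $P^\beta-Q^\beta$ | $P-Q$ |
| 4 | $\xi<\zeta<b$ | $\lambda(Q^\beta-P^\beta)$ | $Q-P$ |
| 5 | $b\le\zeta<\xi\le a$ | $P^\beta-\lambda^2Q^\beta$ | $Q-P$ |
| 6 | $\zeta<b\le\xi\le a$ | $-\lambda P^\beta-\lambda^2Q^\beta$ | $P+Q$ |
| 7 | $\zeta<b<a<\xi$ | $\lambda^2(P^\beta-Q^\beta)$ | $Q-P$ |
| 8 | $\zeta<\xi<b$ | $\lambda(Q^\beta-P^\beta)$ | $P-Q$ |

#### 5.3.1 Case $\beta<1$

Take $C=\lambda$. We need $H\le\lambda^2D^\beta$ in rows 1–4 and $H\le-\lambda D^\beta$ in rows 5–8. Rows 1, 3, 4 and 6 follow from subadditivity. Rows 2 and 5 follow from

$$d_1^\beta+\lambda d_2^\beta\le\lambda^2(d_1+d_2)^\beta,$$

which is (1) with $1+\varphi=\varphi^2$. Rows 7 and 8 must be avoided.

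#### 5.3.2 Case $\beta>1$

Take $C=1$. We need $H\le\lambda D^\beta$ in rows 1–4 and $H\le-D^\beta$ in rows 5–8. Rows 2, 5, 7 and 8 follow from superadditivity. Rows 1 and 6 follow from

$$(d_1+d_2)^\beta\le\lambda d_1^\beta+\lambda^2d_2^\beta,$$

which is (1) with $\varphi^{-1}+\varphi^{-2}=1$. Rows 3 and 4 must be avoided.

#### 5.3.3 Choice of the middle arm

Number the arms modulo 3, along the cycle if $\beta<1$ and against it if $\beta>1$. With arm $i$ in the middle, a row to be avoided occurs only if a value of arm $i-1$ exceeds a value of arm $i+1$, with both outside $[b_i,a_i]$. Since upper values exceed lower values, this requires one of

$$a_i<a_{i+1}<a_{i-1},\qquad b_{i+1}<b_{i-1}<b_i,\qquad(a_i<a_{i-1}\text{ and }b_{i+1}<b_i).$$

Suppose this happens for every $i$, and let $a_2$ be a largest upper value. The case $i=2$ forces $b_3<b_1<b_2$. The case $i=3$ then forces $a_3<a_1<a_2$. But $i=1$ needs $a_1<a_3$ or $b_2<b_1$, and both are false.

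So (8) holds for some middle arm. Thus $\kappa_3\le\varphi^\gamma$.

### 5.4 EXPLICIT CYCLES

Let $[s,t;\rho]$ be the two-point law with $u/v=\rho^\gamma$ whose values are $1/s,-1/t$ if $\beta<1$, and $1/t,-1/s$ if $\beta>1$. We allow one of $s,t$ to be zero as a limit. By continuity of (3), replacing it by a small positive number changes the ratios below arbitrarily little.

Take $X=[s,t;\rho]$ and $Y=[s',t';\rho']$ with $t'-t=(s'+t)/\rho'$. Then (3) and the equality case of (1) give, in both ranges of $\beta$,

$$\Big(\frac{A(Y,X)}{A(X,Y)}\Big)^{1/\gamma}=\begin{cases}(1+\rho')/\rho&\text{if }s=s',\\ (1+\rho')/\rho+\rho'&\text{if }s-s'=\rho(s'+t).\end{cases}\tag{9}$$

**Three arms.** Consider the cycle

$$0,\qquad[\varphi^3,1;\varphi],\qquad[1,\varphi^3;1/\varphi].$$

Since $\varphi^3-1=2\varphi$, the second line of (9) applies to the middle step. All three ratios equal $\varphi^\gamma$. Hence $\kappa_3=\varphi^\gamma$.

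**More arms.** Fix $1<r<1+\sqrt2$. Put $Y_0=[1,1;1]$ and $Y_k=[0,t_k;\rho_k]$ for $k\ge1$, where

$$\rho_1=\frac{r-1}2,\qquad\rho_{k+1}=r\rho_k-1,\qquad t_0=1,\qquad t_k=t_{k-1}(1+1/\rho_k).$$

Now $\rho_1$ lies below the repelling fixed point $1/(r-1)$. So there is a first $m$ with $\rho_m\le1/r$, and $\rho_1,\dots,\rho_m$ are positive. By (9), each step from $Y_{k-1}$ to $Y_k$ has ratio $r^\gamma$. The step from $Y_m$ to 0 has ratio at least $r^\gamma$.

Negation reverses all comparisons and fixes the law of $Y_0$. Therefore

$$0,\ -Y_m,\ \dots,\ -Y_1,\ Y_0,\ Y_1,\ \dots,\ Y_m$$

yields a cycle for every $1\le\lambda<r^\gamma$. Thus $\kappa\ge(1+\sqrt2)^\gamma$. For $r=2=r_4$ we have $m=1$, so the bound of Section 5.2 is sharp for four arms.

### 5.5 ARBITRARILY MANY ARMS

To show $\kappa<3^\gamma$, we perturb the index on two-point laws. Fix a small real $\tau$. For a law with values $b<a$, choose $T_\tau=c\in(b,a)$ such that

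$$\frac{A(X,c)}{A(c,X)}=e^{\tau\sigma},\qquad\sigma=\frac{c-b}{a-b}.$$

Such a $c$ exists by continuity. For a constant, let $T_\tau$ be its value.

In a cycle reduced as in Section 5.1, some step $X\to Y$ has $T_\tau(Y)\le T_\tau(X)$. Subtracting from each of these two arms its index preserves $X\to Y$. If either arm is deterministic, then $\lambda<e^{|\tau|}$. Otherwise, after scaling,

$$(s,t,s',t')=\big(L\sigma,\ L(1-\sigma),\ (1-L)\sigma',\ (1-L)(1-\sigma')\big)$$

with $(L,\sigma,\sigma')\in[0,1]^3$, and (3) gives

$$\lambda<\Phi_\tau:=\frac{e^{\tau(\sigma+\sigma')}x_-^\beta+y_-^\beta+e^{\tau\sigma'}h^\beta}{e^{\tau(\sigma+\sigma')}x_+^\beta+y_+^\beta+e^{\tau\sigma}g^\beta}.$$

Here $g+h=1$, and (4) gives $x_++y_++g=x_-+y_-+h\ge1/2$. So $\ln\Phi_\tau$ and its derivative in $\tau$ are jointly continuous in $\tau$ and the point of the cube.

By (1), $\Phi_0\le3^\gamma$. Equality requires $x=y=-h=-1/4$ if $\beta<1$, and $x=y=g=1/4$ if $\beta>1$. At these points $L=1/2$ and $\sigma'-\sigma=2x$, so

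$$\partial_\tau\ln\Phi_\tau\big|_{\tau=0}=\tfrac23(\sigma'-\sigma)=\tfrac13\operatorname{sgn}(\beta-1).$$

Take $\tau$ small and of the sign of $1-\beta$. Then $\Phi_\tau<\Phi_0$ on a fixed neighborhood of the equality set. Outside that neighborhood, $\Phi_\tau<3^\gamma$ by compactness. Hence

$$\kappa\le\max\big(e^{|\tau|},\max\Phi_\tau\big)<3^\gamma ,$$

which completes the proof of Result 3.

## 6 CONCLUSIONS & FUTURE WORK

Fractional moment preferences are intransitive for every $\beta\ne1$, but by a factor bounded independently of the number of arms and of their laws. For rankings with betweenness the exact loss is $3^{|1-\beta|}$, attained by an index that supports $O(n)$ sample complexity. For three arms the exact cycle ratio is $\varphi^{|1-\beta|}$. By Section 5.5, giving up betweenness strictly reduces the loss.

Two questions remain open. We have not determined $\kappa$ beyond the bounds of Result 3. We also expect the bound $\kappa_n\le r_n^{|1-\beta|}$ for every $n$, but for $n\ge4$ we have proved it only for cycles containing a deterministic arm.
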